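# Sharp Memory Exponents for Robust Adaptive Sampled-Data Control of State Constrained Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much a digital controller must remember about an unknown nonlinearity in order to keep all states close to a desired trajectory. The plant is a chain of $n\ge2$ integrators. It has a matched unknown $C^s$ nonlinearity and a control gain of unknown sign whose magnitude lies in a known interval. A matched disturbance changes by at most $\delta$ per sampling period $h$, where $h^s\le\delta\le h$. The controller receives exact state samples and a short preview of the reference, and it may shape its input between samples. The $i$th state must eventually stay within $h^{n+1-i}\eta$ of its desired value. For small $h$ and $\eta$, no controller achieves $\eta\ll\delta$. For $\delta^{1/j}\lesssim\eta\lesssim\delta^{1/(j+1)}$ and $1\le j<s$, the necessary and sufficient number of bits is $(h^j/\eta)^{n/(s-j)}$, up to a logarithmic factor and an additive logarithmic term. The lower bound holds for every controller architecture. The upper bound is attained by an online approximator combined with a disturbance observer that probes inside the error tube. The result identifies the accuracies for which an approximator is indispensable, and shows that the memory exponent can jump.

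## I. Introduction

Controllers for uncertain systems with state constraints treat an unknown nonlinearity in one of two ways. The first is to learn it with a neural network (NN) [1], often together with a barrier Lyapunov function [2]. The second is to store no model, and to rely on a disturbance observer [3], a local model [4], or an approximation-free feedback [5], [6]. Mishra and Verma [7] combine the two, passing the NN approximation error to an observer in order to obtain a robust and inexpensive controller. A recent design with a similar division of labour is given in [8].

These works leave a basic question open. If an observer removes what the network misses, how small can the network be, and is it needed at all? In ideal continuous time, high gain already gives any prescribed accuracy [5], [6]. The question becomes meaningful when the sampling period and the memory are finite.

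The closest earlier results concern other resources. In [9], the performance of particular adaptive designs is studied as the approximator grows. In [10], [11], the limits of feedback for unknown Lipschitz dynamics are studied with unlimited memory. Data-rate theorems [12] bound communication. Metric entropy bounds [13], [14] give the cost of representing a function or a system, for example $\eta^{-n/s}$ bits for a $C^s$ function to accuracy $\eta$. This is not the cost of control, because a controller can measure again what it has forgotten and can excite the plant to do so [15]. We know of no earlier matching bounds on the memory needed for this tracking problem.

The contributions are as follows. They hold under Assumptions 1–4 below, for small $h$ and $\eta$, with constants depending only on $n$ and $s$. Put

$$\ell_j=(h^j/\eta)^{n/(s-j)},\qquad j=1,\dots,s-1. \tag{1}$$

1. If $\eta^j\ge C\delta$, a controller with $O((1+\ell_j)\log(1/h))$ bits attains accuracy $\eta$. Its input is bounded, and all state errors are $O(h)$ even while it learns.
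2. If $\eta\ge\delta$ and $\eta^{j+1}\le c\delta$, every controller attaining accuracy $\eta$ needs $c\ell_j-C\log(1/h)$ bits.
3. For $\delta\ge h^2$, the errors of the observer and the approximator multiply, and their combination is optimal up to logarithms. For smaller $\delta$, probing can replace part of the memory.
4. If $\delta=h^a$, accuracy of order $h^a$ is attainable with enough memory. Controllers with logarithmic memory cannot improve on the exponent $\sqrt a$, and we find their exact exponent.

The proofs borrow bump packings from [13], locking sequences from [16], barycentric spanners from [17], the idea of a learner that requests data only when uncertain from [18], and a counting argument in the style of [19].

Section II formulates the problem and proves three lemmas. Section III constructs the approximator, and Section IV the observer and the controller. Section V proves the upper and lower bounds. Section VI discusses their consequences, and Section VII concludes.

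## II. System Description and Problem Statement

Fix integers $n,s\ge2$ and consider

$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=f(x)+\beta u+d(t),\qquad y=x_1, \tag{2}$$

where $f$, $\beta$ and $d$ are unknown. This is the class of [7] with the disturbance acting in the last equation. The sampling instants are $t_k=kh$.

*Assumption 1:* $f\in C^s(\mathbb R^n)$, and its partial derivatives of orders $0,\dots,s$ are bounded by $1$. The constant gain satisfies $1/2\le|\beta|\le2$.

*Assumption 2:* $|d|\le1$, and $d$ has Lipschitz constant at most $d_0$.

*Assumption 3:* The desired output $y_d\in W^{n,\infty}$ satisfies $|y_d^{(i)}|\le1$ for $i=0,\dots,n$. With $x_d=(y_d,\dots,y_d^{(n-1)})$, the initial state is $x(0)=x_d(0)$.

*Assumption 4:* The number $\delta=d_0h$ satisfies $h^s\le\delta\le h$.

We write $|\cdot|$ for the maximum norm of a vector and for the largest absolute coefficient of a polynomial. Define the scaled error

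$$E=H^{-1}(x-x_d),\qquad H=\operatorname{diag}(h^n,\dots,h^2,h).$$

*Definition 1:* A *digital controller* with $S$ bits and window $N$ is a sequence of maps. The $k$th map receives a memory word in $\{0,1\}^S$, the sample $x(t_k)$, and $y_d$ on $[t_k-Nh,t_k+Nh]\cap[0,\infty)$. It returns the next memory word and a bounded measurable input on $[t_k,t_{k+1})$. The maps and the initial word are arbitrary, but do not depend on $(f,\beta,d,y_d)$.

*Definition 2:* A controller *attains accuracy* $\eta$ if, for every admissible $(f,\beta,d,y_d)$, we have $|E(t)|\le\eta$ for all sufficiently large $t$.

*Problem Statement:* Find the least number $S(\eta)$ of bits with which accuracy $\eta$ can be attained, for any finite window. Also construct a nearly minimal controller that has a bounded input and respects time-varying constraints $|x_i|<\Psi_i(t)$ while learning.

*Remark 1:* An uncancelled term of size $\eta$ in the last equation of (2) moves $E$ by $O(\eta)$ in one period. Accuracy $\eta$ confines $x_i$ to a moving tube of radius $h^{n+1-i}\eta$.

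*Remark 2:* Definition 1 does not charge for computation, fixed tables or a clock. A network with $l$ adjustable weights of $O(\log(1/h))$ bits has $S=O(l\log(1/h))$, whatever its architecture and adaptive law. A PID controller, observer or funnel controller of fixed order with this word length has $S=O(\log(1/h))$.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $n,s$. Unnumbered constants may change between occurrences. We assume $h\le h_0$ and $\eta\le\eta_0$, where $h_0,\eta_0$ are small and depend only on $n,s$.

Let $\dot x=Ax+Bv$ be the chain of $n$ integrators. Note that $hAH=HA$ and $hB=HB$. The controllability Gramian with weight $\tau^2(1-\tau)^2$ is invertible, so there is a polynomial row vector $W$, vanishing to second order at $0$ and $1$, with

$$\int_0^1e^{A(1-\tau)}BW(\tau)\,d\tau=I.$$

The input $W(\tau)(w_1-e^Aw_0)$ steers the chain from $w_0$ to $w_1$ in unit time. "Steering" below always means this input.

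The first lemma describes what a disturbance can hide.

*Lemma 1:* There is $c_1>0$ with the following property. Let $x$ solve (2) on $[t_k,t_{k+1}]$ with $d=0$. Let $\tilde f$ satisfy Assumption 1, and suppose that

$$|\tilde f(x(t))-f(x(t))|\le c_1\delta\ \text{ on }[t_k,t_{k+1}],\qquad |H^{-1}(x^+-x(t_{k+1}))|\le c_1\delta .$$

Then some admissible disturbance $\tilde d$, vanishing at both endpoints, takes the plant with nonlinearity $\tilde f$ from $x(t_k)$ to $x^+$ under the same $\beta$ and $u$.

*Proof:* Put $\tau=(t-t_k)/h$ and $\tilde d=W(\tau)w$. Let $\tilde x$ be the resulting solution and $\Delta=H^{-1}(\tilde x-x)$. Then $\Delta(0)=0$ and

$$\Delta'=A\Delta+B\big(Ww+O(c_1\delta+h|\Delta|)\big).$$

By Gronwall's inequality, $\Delta(1)=w+R(w)$, where $R$ is continuous and $|R(w)|\le C(c_1\delta+h|w|)$. For small $h$, the map $w\mapsto H^{-1}(x^+-x(t_{k+1}))-R(w)$ preserves the ball of radius $2(C+1)c_1\delta$. Brouwer's theorem gives a fixed point. The corresponding disturbance has rate $O(c_1\delta/h)$, so it is admissible if $c_1$ is small. ∎

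The next two lemmas describe what probing can reveal.

*Lemma 2:* Let $D\ge0$ and $m>nD$ be integers, and let $\gamma:[\tau_0,\tau_0+m]\to\mathbb R^n$ be continuous. For a polynomial $P(\tau,\xi)$ define

$$I_l(P,w)=\int_{\tau_0+l-1}^{\tau_0+l}P\big(\tau,\gamma(\tau)+e^{A(\tau-\tau_0)}w\big)\,d\tau,\qquad l=1,\dots,m.$$

If $P\ne0$ has degree at most $D$, then $I(P,\cdot)$ is a nonzero polynomial of degree at most $D$. The ratio $|I(P,\cdot)|/|P|$ is bounded away from zero, uniformly over bounded $\tau_0$ and uniformly bounded, uniformly Lipschitz $\gamma$.

*Proof:* Let $P_i\neq0$ be the part of $P$ of highest degree $i$ in $\xi$. The part of $I_l$ of degree $i$ in $w$ is the integral of $P_i(\tau,e^{A(\tau-\tau_0)}w)$. For fixed $w$, this integrand is a polynomial in $\tau$ of degree at most $nD$. If all $m$ integrals vanish, it has $m$ distinct zeros and hence vanishes identically. If this happens for every $w$, then $P_i=0$, a contradiction. Uniformity follows from the Arzelà–Ascoli theorem. ∎

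*Lemma 3:* For a finite set $\Gamma$ and integers $m,D$, there is $K$ with the following property. Given linear maps $L_{k,p}:\mathbb R^D\to\mathbb R^m$ for $1\le k\le K$ and $p\in\Gamma$, one can choose $p_1,\dots,p_K\in\Gamma$ so that every $V\in\mathbb R^D$ has an index $k$ with

$$|L_{k,p_k}V|=\max_{p\in\Gamma}|L_{k,p}V|.$$

*Proof:* The maximizers for all $k$ are determined by the signs of the linear forms $(L_{k,p}V)_l\pm(L_{k,p'}V)_{l'}$. There are at most $Q=2Km^2(\#\Gamma)^2$ such forms. They have at most $(2Q+1)^D$ sign patterns, by the standard count of faces of a hyperplane arrangement.

Choose the $p_k$ independently and uniformly. For a given pattern, all choices miss the maximizers with probability at most $(1-1/\#\Gamma)^K$. For large $K$, the union bound is less than one. ∎

## III. Function Approximation

### A. Local models

The controller works in *epochs*, each lasting a bounded number of sampling periods. Suppose an epoch starts at $t_*$ with $|E|\le1$. The controller stores a rounded state $z$ with $|H^{-1}(x(t_*)-z)|\le\delta$, so $|z|\le2$. Introduce local coordinates by

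$$t=t_*+h\tau,\qquad x=X(\tau,\xi):=e^{Ah\tau}z+H\xi .$$

Let $\gamma(\tau)$ represent $x_d$ in these coordinates. Then $E=\xi-\gamma$, $|\xi(0)|\le\delta$, and $\gamma'=A\gamma+By_d^{(n)}$. The epoch lengths and inputs chosen below are $O(1)$, so $\xi$ and $\gamma$ stay in a fixed bounded set.

On bounded sets, every derivative of $X$ of order $i\ge1$ is $O(h^i)$. The chain rule gives

$$|D^i(g\circ X)|\le Ch^i\max_{1\le l\le i}|(D^lg)\circ X|,\qquad 1\le i\le s. \tag{3}$$

Let $G^*$ be $d(t_*)$ plus the Taylor polynomial of degree $s-1$ of $f\circ X$ at the origin. By (3) and Assumptions 2 and 4,

$$\xi'=A\xi+B\big(G^*(\tau,\xi)+\beta u+O(\delta)\big). \tag{4}$$

Moreover, $G^*$ belongs to the set $\mathcal G$ of polynomials of degree less than $s$ whose constant coefficient is at most $2$ and whose other coefficients are at most $C_1h$ in modulus. On bounded sets, members of $\mathcal G$ have Lipschitz constant $O(h)$.

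Stored samples of $\xi$ and $E$, and stored estimates, are rounded to within $\delta$. Estimates are rounded within their admissible sets. Each stored number, including the entries of $z$, takes $O(\log(1/h))$ bits.

An estimate $G$ is *transferred* to the next epoch as follows. Let the current epoch have length $L$, and put $\zeta=H^{-1}(z_{\rm next}-e^{AhL}z)=O(1)$. Then

$$X_{\rm next}(\tau,\xi)=X(\tau+L,\xi+e^{A\tau}\zeta).$$

Make this substitution in $G$, truncate to degree $s-1$, clip the coefficients to $\mathcal G$, and round. By (3), the Taylor remainder of $f\circ X$ and its derivatives up to order $s$ are $O(h^s)$ on bounded sets. Also, $d$ changes by $O(\delta)$ during the epoch. The transferred estimate therefore satisfies

$$|\hat G_{\rm next}-G^*_{\rm next}|\le C(|G-G^*|+\delta). \tag{5}$$

### B. The approximator

Fix $j\in\{1,\dots,s-1\}$. Write $G=G_{\rm lo}+G_{\rm hi}$, where $G_{\rm lo}$ contains the terms of degree less than $j$. The approximator supplies only $G^*_{\rm hi}$. For a tolerance $\mu\in[\delta,1]$, put

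$$r=\min\{1,(\mu/h^j)^{1/(s-j)}\}. \tag{6}$$

Then $h\le r\le1$ and $h^jr^{s-j}\le\mu$.

*Lemma 4:* There is an approximator with $O(r^{-n}\log(1/h))$ bits which, given $z$, either returns $\bar G$ with $|\bar G-G^*_{\rm hi}|\le C_2\mu$ or requests a calibration. If each request is answered by an estimate of $G^*$ with error $O(\delta)$, it makes $O(r^{-n}\log(1/h))$ requests in total.

*Proof:* Cover $[-2,2]^n$ by $O(r^{-n})$ cubes of side $r$. Let $T$ be the Taylor polynomial of $f$ of degree $s-1$ at the centre of the cube containing $z$. Its coefficient vector is $\vartheta\in[-1,1]^{D_0}$, where $D_0$ depends only on $n,s$.

We have $|D^l(f-T)(z)|\le Cr^{s-l}$. By (3), the Taylor coefficients of $(f-T)\circ X$ of order $i\in[j,s-1]$ are $O(h^ir^{s-i})=O(\mu)$. Each coefficient of $G^*_{\rm hi}$ therefore equals $\lambda\cdot\vartheta+O(\mu)$ for a bounded vector $\lambda$ determined by $z$. We may round $\lambda$ to $\mu\mathbb Z^{D_0}$.

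For each cube, store a basis $\lambda_1,\dots,\lambda_{D_0}$ and numbers $o_i=\lambda_i\cdot\vartheta+O(\mu)$. Initially the $\lambda_i$ are $\mu$ times the unit vectors and $o_i=0$. Expand each required vector as $\lambda=\sum_ik_i\lambda_i$.

- If all the expansions have $|k_i|\le2$, return the predictions $\sum_ik_io_i$. Their errors are $O(\mu)$.
- Otherwise, choose one $\lambda$ and one $i$ with $|k_i|>2$, and request a calibration. Replace $\lambda_i$ by $\lambda$, and $o_i$ by the corresponding calibrated coefficient.

Each replacement more than doubles the absolute determinant of the basis. This determinant starts at $\mu^{D_0}\ge h^{sD_0}$ and stays $O(1)$. Each cube thus causes $O(\log(1/h))$ requests and stores $O(1)$ numbers. ∎

## IV. Robust Adaptive Controller Design

There are two kinds of epoch. A calibration epoch uses a large excitation and occurs finitely often. A tracking epoch uses an excitation that fits inside the required tube.

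### A. Calibration

*Lemma 5:* There is an epoch of fixed length which, from $|E|\le1$ and without prior estimates, produces $G\in\mathcal G$ and an admissible $\hat\beta$ with

$$|G-G^*|+|\hat\beta-\beta|\le C_0\delta .$$

During this epoch $u$ and $E$ are $O(1)$, and at its end $E=O(\delta)$.

*Proof:* We first construct a fixed input $u^0$ on an interval $[0,L_0]$. Let $\omega'=A\omega+Bu^0$ with $\omega(0)=0$. We require that

$$(\tilde P,\varrho)\longmapsto\Big(\int_{l-1}^l\big[\tilde P(\tau,\omega(\tau))+\varrho u^0(\tau)\big]d\tau\Big)_{l=1}^{L_0} \tag{7}$$

be injective, for real $\varrho$ and polynomials $\tilde P$ of degree at most $n(s-1)$.

Suppose the input built so far leaves a nonzero pair $(\tilde P,\varrho)$ in the kernel. If $\tilde P=0$, append one interval with $u^0=1$. If $\tilde P\ne0$, Lemma 2 with $\gamma=0$ gives a free motion along which one of the integrals of $\tilde P$ is nonzero. Append one interval that steers $\omega$ to the start of this motion, and then follow it with $u^0=0$. In either case the kernel loses a dimension, so the construction terminates.

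Apply $u^0$ to the plant. Select an admissible pair $(G,\hat\beta)$ whose model

$$\xi'=A\xi+B(G(\tau,\xi)+\hat\beta u^0),\qquad\xi(0)=0,$$

reproduces the samples of $\xi_n$ to within $C\delta$. For a suitable $C$ the true pair qualifies, by (4). All these model solutions are bounded on $[0,L_0]$ for small $h$.

Put $P=G-G^*$ and $\varrho=\hat\beta-\beta$. Let $\pi$ be the response of the chain to the input $1$ from rest. The model solution for the true pair is $G^*(0)\pi+\beta\omega+O(h)$, and the two model solutions differ by $O(|P|+|\varrho|)$. The increments of the difference of their last components therefore equal the right side of (7) up to $O(h(|P|+|\varrho|))$, where

$$\tilde P(\tau,w)=P(\tau,G^*(0)\pi(\tau)+\beta w).$$

This polynomial has degree at most $n(s-1)$. The substitution is invertible and $(G^*(0),\beta)$ ranges over a compact set, so $|\tilde P|\ge c|P|$. The increments are $O(\delta)$. Injectivity of (7) now gives $|P|+|\varrho|=O(\delta)$ for small $h$.

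Finally, let $v$ steer the chain from the stored sample $\xi(L_0)$ to $\gamma(L_0+1)$ along a path $\xi^{\rm p}$. Apply $u=(v-G(\tau,\xi^{\rm p}))/\hat\beta$ for one period. By (4), the final error is $O(\delta)$. ∎

### B. Disturbance observer with probing

Let $\alpha$ be a small probing amplitude and $\Lambda\ge1$ a large constant, with

$$\mu=\alpha/\Lambda,\qquad\delta\le\alpha^j/\Lambda. \tag{8}$$

Put $m=ns$ and $C_3=1+\|e^{Am}\|_\infty$. A tracking epoch starts with the output $\bar G$ of the approximator and with estimates $\hat G\in\mathcal G$ and $\hat\beta$ satisfying

$$|E(0)|\le C_3\alpha,\qquad|\hat\beta-\beta|\le C_0\delta,\qquad|\hat G-G^*|\le\kappa\alpha . \tag{9}$$

Here $\kappa\le1$ is a small constant. The epoch consists of $K$ blocks. Block $k$ has a steering interval $[\tau_k-1,\tau_k]$ followed by a test interval $[\tau_k,\tau_k+m]$, where $\tau_k=(k-1)(m+1)+1$.

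*Predicted data.* For a candidate $G$ and an offset $w$, define on the $k$th test interval

$$E^0(\tau)=e^{A(\tau-\tau_k)}w,$$

$$E^{i+1}(\tau)=E^0(\tau)+\int_{\tau_k}^\tau e^{A(\tau-\sigma)}B\big[G(\sigma,\gamma+E^i)-\hat G(\sigma,\gamma)\big]d\sigma,$$

$$R_{k,l}(G,w)=\int_{\tau_k+l-1}^{\tau_k+l}G(\sigma,\gamma+E^s)\,d\sigma,\qquad l=1,\dots,m.$$

The vector $R_k(G,w)$ is a polynomial in $w$ and the coefficients of $G$. Its degree is at most a number $D_1$ depending only on $s$. The controller knows this polynomial at the start of the epoch, because it has a preview of $\gamma$.

*Choice of probes.* Let $\Gamma=\{0,1/D_1,\dots,1\}^n$. On polynomials $Q:\mathbb R^n\to\mathbb R^m$ of degree at most $D_1$, the quantity $\max_\Gamma|Q|$ is a norm. By equivalence of norms, there is $\nu\in(0,1]$ such that

$$|Q(p')|\ge\tfrac12\max_\Gamma|Q|\quad\text{whenever } p\text{ maximizes }|Q|\text{ on }\Gamma\text{ and }|p'-p|\le\nu. \tag{10}$$

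Let $\mathcal V(G)$ be the vector of all monomials of degree at most $D_1$ in the coefficients of $G$. Then $R_k(G,\alpha p)=L_{k,p}\mathcal V(G)$ for known linear maps $L_{k,p}$. Choose $K$ and $p_1,\dots,p_K$ by Lemma 3. The number $K$ depends only on $n,s$.

*Input.* The planned error solves $(E^{\rm p})'=AE^{\rm p}+Bv$ with $E^{\rm p}(0)=-\gamma(0)$. On the $k$th steering interval, $v$ takes $E^{\rm p}$ to $\alpha p_k$. On the test intervals, $v=0$. Apply

$$u=\big(y_d^{(n)}+v-\hat G(\tau,\gamma(\tau))\big)/\hat\beta. \tag{11}$$

*Observer.* Let $w_k$ be the stored sample of $E(\tau_k)$. From the stored samples, form

$$Y_{k,l}=\xi_n(\tau_k+l)-\xi_n(\tau_k+l-1)-\hat\beta\int_{\tau_k+l-1}^{\tau_k+l}u\,d\tau .$$

At the end of the epoch, select any $G\in\mathcal G$ such that

$$|G-\hat G|\le\alpha,\qquad|G_{\rm hi}-\bar G|\le C_2\mu,\qquad\max_k|R_k(G,w_k)-Y_k|\le C_4\delta. \tag{12}$$

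*Lemma 6:* Suppose (8) and (9) hold, and $\kappa$, $1/\Lambda$, $h$, $\alpha$ are small enough. Then $u=O(1)$ and $|E|\le C_5\alpha$ throughout the epoch, and $|E|\le C_3\alpha$ at its end. For a suitable $C_4$, the conditions (12) have a solution, and every solution satisfies

$$|G-G^*|\le C(\mu+\delta\alpha^{1-j}). \tag{13}$$

The constants do not depend on $\kappa$ or $\Lambda$.

*Proof:* The input (11) is bounded and $E^{\rm p}=O(\alpha)$. By (4),

$$E'=AE+B\big(G^*(\tau,\gamma+E)-\hat G(\tau,\gamma)+v+O(\delta)\big). \tag{14}$$

The difference of the two polynomial terms is $O(\kappa\alpha+h|E|)$, and $E(0)-E^{\rm p}(0)=O(\delta)$. Hence

$$|E-E^{\rm p}|\le C(\kappa\alpha+h\alpha+\delta)\le\nu\alpha/2 .$$

This proves the bounds on $E$. After rounding, it also gives $|w_k/\alpha-p_k|\le\nu$.

Next take $G=G^*$ and $w=w_k$ in the iteration. On the $k$th test interval, (14) gives

$$\sup|E-E^{i+1}|\le Ch\sup|E-E^i|+C\delta .$$

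Thus $E-E^s=O(h^s+\delta)=O(\delta)$, and (4) yields $Y_k=R_k(G^*,w_k)+O(\delta)$. So $G^*$ satisfies (12) for a suitable $C_4$.

Now let $G$ be any solution of (12). Put $P=G-G^*$ and $Q_k=R_k(G,\cdot)-R_k(G^*,\cdot)$. Then

$$|P_{\rm hi}|\le2C_2\mu,\qquad |Q_k(w_k)|\le2C_4\delta\quad\text{for every }k. \tag{15}$$

For $|w|\le1$, induction on $i$ shows that $E^i-E^0=O(\alpha+h)$ for both $G$ and $G^*$. It also shows that the iterates for $G$ and $G^*$ differ by $O(|P|)$. Since $G^*$ has Lipschitz constant $O(h)$,

$$Q_k(w)=I(P,w)+O\big((\alpha+h)|P|\big)=I(P_{\rm lo},w)+O\big(\mu+(\alpha+h)|P|\big).$$

Here $I$ is the map of Lemma 2 with $\tau_0=\tau_k$. The functions of $w$ being compared are polynomials of bounded degree, so the estimate also holds coefficientwise.

Apply Lemma 2 with $D=j-1$. For small $\alpha$ and $h$, it shows that $Q_k$ has a coefficient of degree at most $j-1$ whose modulus is at least $c|P|-C\mu$. Rescaling the argument gives, for every $k$,

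$$\max_{p\in\Gamma}|Q_k(\alpha p)|\ge\alpha^{j-1}(c|P|-C\mu).$$

Apply Lemma 3 to $V=\mathcal V(G)-\mathcal V(G^*)$. For some $k$, the chosen probe $p_k$ attains this maximum. For that $k$, (10) and (15) give $\alpha^{j-1}(c|P|-C\mu)\le4C_4\delta$, which is (13). ∎

*Remark 3:* For $j=1$, the polynomial $G_{\rm lo}$ is a constant and one may take $p_k=0$. The observer then estimates the current sum of the disturbance and the approximation error, which is the division of labour proposed in [7]. For $j\ge2$, it also measures derivatives of orders less than $j$, so these need not be stored.

### C. Controller

Take $\alpha=\eta/C_5$, with $C_5\ge1$. Take a window $N$ at least as long as either kind of epoch. The controller repeats three steps.

*Step 1:* Store $z$ and query the approximator.

*Step 2:* If this is the first epoch or a calibration is requested, run a calibration epoch and answer the request, if any. Otherwise run a tracking epoch.

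*Step 3:* Transfer the new estimate $G$ to the next epoch. Keep $\hat\beta$ from the latest calibration.

## V. Boundedness, Convergence and Optimality

**Theorem 1:** Let Assumptions 1–4 hold, with $h\le h_0$ and $\eta\le\eta_0$. Let $1\le j<s$ and $\eta^j\ge C\delta$. The controller of Section IV has the following properties.

i) It uses at most $C(1+\ell_j)\log(1/h)$ bits, and $|u|\le C$.

ii) For all $t\ge0$, $|E(t)|\le C$. In particular, $|x_i(t)|<\Psi_i(t)$ whenever $\Psi_i(t)>|y_d^{(i-1)}(t)|+Ch^{n+1-i}$.

iii) $|E(t)|\le\eta$ outside at most $C(1+\ell_j)\log(1/h)$ sampling intervals. Hence it attains accuracy $\eta$.

**Proof i).** Fix $\kappa$ as in Lemma 6, and then take $\Lambda$ large. The hypothesis $\eta^j\ge C\delta$ gives (8). We show by induction that (9) holds at the start of every epoch after the first. Since $C_3\alpha\le1$ for small $\eta_0$, this also justifies the local coordinates.

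After a calibration, Lemma 5 and (5) give errors $O(\delta)=O(\alpha/\Lambda)$, which implies (9). After a tracking epoch, Lemma 6 and (5) give $|E|\le C_3\alpha$ and

$$|\hat G_{\rm next}-G^*_{\rm next}|\le C(\mu+\delta\alpha^{1-j}+\delta)\le3C\alpha/\Lambda\le\kappa\alpha .$$

This closes the induction. The input is bounded in both kinds of epoch.

Besides the approximator, the controller stores $O(1)$ rounded numbers, the probes and a counter. All other quantities are recomputed from these and the reference window. By (6), $r^{-n}\le C(1+\ell_j)$, so Lemma 4 gives the memory bound.

**Proof ii).** Lemmas 5 and 6 bound $E$ in every epoch.

**Proof iii).** In tracking epochs $|E|\le C_5\alpha=\eta$. By Lemma 4, there are $O((1+\ell_j)\log(1/h))$ calibration epochs, each of bounded length. ∎

**Theorem 2:** Let $h\le h_0$ and $\eta\le\eta_0$, and let Assumption 4 hold. Suppose a digital controller with $S$ bits and any finite window attains accuracy $\eta$ under Assumptions 1–3.

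i) Necessarily $\eta\ge c\delta$, whatever $S$ is.

ii) If $1\le j<s$, $\eta\ge\delta$ and $\eta^{j+1}\le c\delta$, then

$$S\ge c\,\ell_j-C\log(1/h).$$

Both statements remain true if $\beta=1$ is known and only the eventual bound $|x-x_d|\le h\eta$ is required.

**Proof i).** Take $f=0$ and $y_d=0$. On each sampling interval the input is fixed before the disturbance acts. By Lemma 1, a disturbance vanishing at the endpoints can shift $x_n(t_{k+1})$ by either of $\pm c_1\delta h$. One choice gives $|x_n(t_{k+1})|\ge c_1\delta h$. Making this choice on every interval proves $\eta\ge c_1\delta$.

**Proof ii).** We build a large family of nonlinearities that cannot be told apart on the way to a test point, but require different inputs there.

*Step 1: Test references.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, is positive on $(-2,2)$, and vanishes elsewhere. For $\bar x\in\mathbb R^n$ put

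$$y^{\bar x}(t)=\chi(t)\Big(\sum_{i=1}^n\bar x_i\frac{t^{i-1}}{(i-1)!}+\rho\,\frac{\max(t,0)^n}{n!}\Big).$$

Let $Z^{\bar x}(t)$ be the vector of its derivatives of orders $0,\dots,n-1$. Choose $\rho\in(0,1]$ so small that the derivatives of orders $0,\dots,n$ are bounded by $1$ whenever $|\bar x|\le2\rho$. We have $Z^{\bar x}(0)=\bar x$, and

$$Z^{\bar x}_n(t)=\bar x_n\ \text{ on }[-1,0],\qquad Z^{\bar x}_n(t)=\bar x_n+\rho t\ \text{ on }[0,1].$$

Let $\bar x^0=(0,\dots,0,\rho)$. For $t\le-2$ we have $Z^{\bar x^0}(t)=0$. For $-2<t\le-1$ its first component is nonzero, whereas $\bar x^0_1=0$ because $n\ge2$. Thus $Z^{\bar x^0}$ avoids $\bar x^0$ for $t\le-1$. By compactness, there is $r_0\in(0,\rho]$ such that

$$|Z^{\bar x}(t)-\bar x^0|\ge3r_0\qquad\text{for }t\le-1\text{ and }|\bar x-\bar x^0|\le r_0. \tag{16}$$

*Step 2: Nonlinearities.* For a constant $M\ge2^s$ fixed in Step 5, now define $r$ by

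$$h^jr^{s-j}=M\eta .$$

Since $\eta\ge\delta\ge h^s$, we have $r\ge2h$. If $r>r_0/2$, then $\ell_j=O(1)$ and there is nothing to prove. Otherwise, let $\mathcal X$ be the set of points of $\bar x^0+5r\mathbb Z^n$ within distance $r_0$ of $\bar x^0$. Then $\#\mathcal X\ge c\ell_j$. For $\bar x\in\mathcal X$ and $J\subseteq\mathcal X$, define

$$g_{\bar x}(x)=c_2r^{s-j}(x_n-\bar x_n)^j\prod_{i=1}^n\chi\Big(\frac{x_i-\bar x_i}{r}\Big),\qquad f_J=\sum_{\bar x\in J}g_{\bar x}.$$

The supports are disjoint. For a small constant $c_2$, independent of $M$, every $f_J$ satisfies Assumption 1.

Suppose $\bar x\in\mathcal X$, $t\le0$ and $|x-Z^{\bar x}(t)|\le h\eta$. If $t\le-1$, then (16) shows that $x$ lies outside all the supports. If $-1\le t\le0$, then $|x_n-\bar x_n|\le h\eta$, so only bumps whose centre has last coordinate $\bar x_n$ can contribute. In both cases, for all $J,J'$,

$$|f_J(x)-f_{J'}(x)|\le c_2r^{s-j}(h\eta)^j=c_2M\eta^{j+1}\le c_1\delta. \tag{17}$$

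The last inequality fixes the constant in the hypothesis $\eta^{j+1}\le c\delta$.

*Step 3: Locking.* An *experiment* of length $T=t_k\ge Nh$ consists of an admissible reference on $[0,T+Nh]$ and an admissible disturbance on $[0,T]$. We require $x_d(0)=0$, $y_d=0$ on $[T-Nh,T+Nh]$, and $d(T)=0$. For a given $f_J$, an experiment determines the closed loop up to time $T$. Call it *locked* if every longer experiment extending it has $|x-x_d|\le h\eta$ from time $T$ to its end.

Every $f_J$ has a locked experiment. Otherwise, we could extend experiments indefinitely and produce a violation in each extension. Their union would be an admissible reference and disturbance with violations at arbitrarily late times, contrary to the hypothesis. Extensions of locked experiments are locked, so padding with zeros gives locked experiments of a common length for all $J$.

*Step 4: Counting.* The plant state could itself carry information, so we round it. Extend each locked experiment by one period with zero reference. By Lemma 1, the disturbance on this period can be chosen to put the final state on the lattice $c_1\delta H\mathbb Z^n$. Let $T$ be the new common length. Locking gives $|x(T)|\le h\eta$, and $\delta\ge h^s$, so $x(T)$ takes at most $h^{-C}$ values.

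Suppose $S<\#\mathcal X-C\log_2(1/h)$. Then two different sets $J,J'$ lead to the same plant state and the same memory word at time $T$. Exchanging them if necessary, choose $\bar x\in J\setminus J'$.

*Step 5: The test.* Continue both experiments with the reference $y^{\bar x}(t-t^*)$, where $t^*>T+Nh+2$ is a sampling instant. End them after the reference has been zero for a full window. From time $T$ onward, both controllers see the same reference windows.

Give the plant $f_J$ zero disturbance after $T$, and call its trajectory $x$. By locking, $x$ stays in the tube, so (17) holds along $x$ on $[T,t^*]$.

Construct the disturbance for $f_{J'}$ one period at a time, and call its trajectory $\tilde x$. If the states and memory words agree at $t_k<t^*$, then the inputs and the next memory words agree. Lemma 1 and (17) provide a disturbance that makes the next states agree as well. After $t^*$, use zero disturbance. This is an extension of a locked experiment, so $\tilde x$ also stays in the tube.

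On $[t^*,t^*+h]$ the two plants start from the same state and receive the same input. Both stay within $2h\le r$ of $\bar x$. On this interval, therefore,

$$f_{J'}(\tilde x)=0,\qquad f_J(x)=c_2r^{s-j}(x_n-\bar x_n)^j,\qquad|x_n-\bar x_n-\rho(t-t^*)|\le h\eta .$$

For small $\eta_0$, integration gives

$$x_n(t^*+h)-\tilde x_n(t^*+h)\ge c_2r^{s-j}\frac{\rho^sh^{j+1}}{2s}=\frac{c_2M\rho^s}{2s}\,h\eta .$$

Choose $M>4s/(c_2\rho^s)$. The right side then exceeds $2h\eta$, although both states lie in the same tube of radius $h\eta$. This contradiction shows that $S\ge\#\mathcal X-C\log_2(1/h)$. ∎

## VI. Consequences and Discussion

The thresholds have a simple interpretation. Consider a term of degree $i$ in the local model that is just large enough to spoil the accuracy when the reference turns. It has size $\eta$ at scaled distance $1$, and hence size $\eta^{i+1}$ inside the tube. The disturbance can imitate any signal smaller than a constant times $\delta$. The term can therefore be measured during operation if $\eta^{i+1}\gg\delta$, and must be remembered if $\eta^{i+1}\ll\delta$.

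The following corollaries use the assumptions of Section V.

**Corollary 1:** If $h\le d_0\le1$ and $Cd_0h\le\eta\le ch$, then

$$c\,(h/\eta)^{n/(s-1)}-C\log(1/h)\le S(\eta)\le C\,(h/\eta)^{n/(s-1)}\log(1/h).$$

*Proof:* Here $\eta^2\le c^2h^2\le c^2\delta$, so both theorems apply with $j=1$. ∎

Ignoring logarithms, the best accuracy with $l$ stored numbers in this regime is

$$\eta\asymp h\big(d_0+l^{-(s-1)/n}\big).$$

The observer contributes the factor $h$, and the approximator contributes its error in the *gradient* of $f$. No other architecture improves this product.

**Corollary 2:** Let $\delta=h^a$ and $\eta=h^b$, with $a\in[1,s]$ and $b>0$ fixed, and let $h\to0$.

i) If $1\le j<s$ and $a/(j+1)<b<a/j$, then

$$\lim_{h\to0}\frac{\log(1+S(\eta))}{\log(1/h)}=\frac{n\max\{b-j,0\}}{s-j}.$$

ii) Put

$$b_*=\max_{1\le j<s}\min\{j,a/j\}\le\sqrt a .$$

If $b<b_*$, then $S(\eta)=O(\log(1/h))$. If $b>b_*$, then either the accuracy is unattainable or $S(\eta)$ is at least a positive power of $1/h$.

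*Proof:* In i), both theorems apply for small $h$, and $\ell_j=h^{-n(b-j)/(s-j)}$.

If $b<b_*$, some $j$ has $b<j$ and $b<a/j$. Theorem 1 then applies with $\ell_j\le1$.

If $b>a$, Theorem 2 i) applies. If $b_*<b\le a$, choose $b'\in(b_*,b)$ not of the form $a/j$. Since $b'>b_*\ge1$, there is $j<s$ with $a/(j+1)<b'<a/j$. The inequality $b'>b_*$ forces $b'>j$. Part i) and the monotonicity of $S$ finish the proof. ∎

By Remark 2, part ii) limits every observer-based or approximation-free controller of fixed order and logarithmic word length. Part i) shows that the memory exponent jumps at $\eta=\delta^{1/(j+1)}$ whenever $a>j(j+1)$.

For example, take $n=3$, $s=4$ and $\delta=h^4$. Theorems 1 and 2 give the following table.

| Accuracy | Number of bits |
|---|---|
| $Ch^2\le\eta\le\eta_0$ | $O(\log(1/h))$ |
| $Ch^4\le\eta\le ch^2$ | between $c\,h/\eta$ and $C(h/\eta)\log(1/h)$ |
| $\eta<ch^4$ | unattainable |

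Near $\eta=h^2$, tightening the tube by a constant factor raises the required memory from logarithmic to at least order $1/h$.

Theorem 2 also applies to larger classes, including that of [7] with unmatched disturbances. Theorem 1 is proved only for a matched disturbance, and it uses exact samples, reference preview and shaping of the input between samples. Its constants are large, and its computation time has not been optimized. The logarithmic gap, the constant-factor windows around the thresholds, and the range $\delta<h^s$ remain open.

## VII. Conclusion

For sampled integrator chains with matched $C^s$ uncertainty and $h^s\le\delta\le h$, the memory needed to keep all states in a tight tube has been determined up to logarithms, outside constant-factor windows around the thresholds. Low-order derivatives of the nonlinearity can be measured by probing and need not be stored. Once the tube is so narrow that the disturbance hides the probing, they must be stored. An approximator combined with a probing disturbance observer attains the optimal memory exponent in each range.
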